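# Central Limit Theorems for Local Polynomial Backfitting Estimators without a Joint Density

Claude

*Autonomous unpublished manuscript*

The usual limit theory for backfitting in additive models assumes that each pair of predictors has a density. It concludes that the component estimates are asymptotically independent, with single-predictor variances. We study local polynomial backfitting when only the marginal densities, continuous and positive on an interval, are assumed to exist. Under standard smoothing conditions, and provided the backfitting equations are stable, the estimators admit a Gaussian approximation at the univariate rate about a deterministic centre. Checkable criteria for stability are given. For homoskedastic errors and bandwidths decreasing at most geometrically, the classical limit, taken jointly over points a few bandwidths apart, holds almost everywhere if and only if no pair of predictors falls with positive probability in a planar set of finite length. When such mass is carried by smooth curves, we find the limiting covariance at almost every point. It is in general not diagonal. Without this regularity a limit need not exist.

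*AMS subject classifications:* primary 62G08; secondary 62E20, 28A75.

*Key words and phrases:* additive models; Hausdorff measure; kernel smoothing; limiting distribution; singular design.

## 1. INTRODUCTION

An additive model represents a regression function as a sum of univariate curves. A household survey might suggest

$$E(\texttt{spending}\mid\texttt{income},\texttt{past income})=\alpha+m_1(\texttt{income})+m_2(\texttt{past income}).$$

If some incomes are unchanged, or are indexed by a fixed rule, the predictors lie on a curve with positive probability. They then have no joint density. The remaining households may still identify the model, and it can be fitted by backfitting (Buja, Hastie, and Tibshirani, 1989; Hastie and Tibshirani, 1990).

Opsomer and Ruppert (1997) and Opsomer (2000) obtained the bias and variance of local polynomial backfitting under bounded bivariate densities and restrictions on the dependence. Building on that work, Wand (1999) gave a joint central limit theorem in which the components are independent and have single-predictor variances. Xia (2009) studied convergence of the bivariate Nadaraya–Watson algorithm. Lee, Mammen, and Park (2010) obtained normal limits for local constant backfitting, in the setting of quantile regression, under a continuous positive joint density.

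The single-predictor variance is also attained by smooth backfitting (Mammen, Linton, and Nielsen, 1999; Hiabu, Mammen, and Meyer, 2022) and by two-step estimators in high dimensions (Gregory, Mammen, and Wahl, 2021). These results too make assumptions on bivariate densities. Kim and Choi (2026) treat simultaneous inference, and Jiang, Fan, and Fan (2010) propose estimators for highly correlated predictors.

The closest work without a joint density that we know of concerns least squares series estimators. Wahl (2014) bounds their integrated risk under a minimal angle condition, and recovers the single-predictor constant when a conditional expectation operator is Hilbert–Schmidt. Huang (2003) proves normality of such estimators after standardization by their exact conditional variance. Neither identifies the designs for which the classical limit holds, or what replaces it.

We take up both questions for the estimator in Wand's theorem. Throughout we assume continuous positive marginal densities, standard smoothing conditions and stability of the backfitting equations.

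* Theorem 1 gives a Gaussian approximation with no further condition on the joint law.
* Theorem 2 gives a condition on the design under which the classical limit holds at a point. For homoskedastic errors and bandwidths decreasing at most geometrically, the condition is also necessary for the local process form of that limit.
* Theorem 3 gives the limit at almost every point when the predictors are tied along smooth curves.

Section 2 sets up the estimators and Section 3 states the theorems. Assumptions and proofs are in the Appendix.

## 2. LOCAL POLYNOMIAL BACKFITTING ESTIMATORS

Fix $d\ge2$ and $p\ge0$. The data $(\mathbf X_i,Y_i)$, $1\le i\le n$, with $\mathbf X_i=(X_{1i},\dots,X_{di})$, are independent copies of $(X,Y)$, where $X\in[0,1]^d$ and

$$Y=\alpha+\sum_{j=1}^d m_j(X_j)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad Em_j(X_j)=0 .$$

Write $v(X)=E(\varepsilon^2\mid X)$, and let $f_j$ be the density of $X_j$. The bandwidths satisfy $h_j/h\to c_j\in(0,\infty)$ for a sequence $h=h(n)$.

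Let $U(t)=(1,t,\dots,t^p)^{\mathsf T}$, $U_j(x,z)=U\{(z-x)/h_j\}$ and $W_j(x,z)=h_j^{-1}K\{(z-x)/h_j\}$. Put

$$\hat N_j(x)=\frac1n\sum_i(W_jU_jU_j^{\mathsf T})(x,X_{ji}),\qquad 
\hat\ell_j(x,z)=e_1^{\mathsf T}\hat N_j(x)^{-1}(W_jU_j)(x,z).$$

The smoother matrix $S_j$ has entries $n^{-1}\hat\ell_j(X_{ji},X_{jl})$, and its centred version is $S_j^c=(I-n^{-1}\mathbf 1\mathbf 1^{\mathsf T})S_j$. The backfitting equations are

$$\hat m_j=S_j^c\Big(Y-\sum_{k\ne j}\hat m_k\Big),\qquad 1\le j\le d. \tag{1}$$

Denote their $nd\times nd$ coefficient matrix by $M$. As in Wand (1999), the estimator is the solution of (1); convergence of the iterative algorithm is not studied. At an arbitrary $x$,

$$\hat m_j(x)=\frac1n\sum_i\Big\{\hat\ell_j(x,X_{ji})-\frac1n\sum_l\hat\ell_j(X_{jl},X_{ji})\Big\}\Big\{Y_i-\sum_{k\neq j}\hat m_k(X_{ki})\Big\}. \tag{2}$$

Define $\ell_j$ like $\hat\ell_j$, with $N_j=E\hat N_j$ in place of $\hat N_j$. The equivalent kernel (Ruppert and Wand, 1994) and its Fourier transform are

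$$K_p(t)=e_1^{\mathsf T}\Big(\int UU^{\mathsf T}K\Big)^{-1}U(t)K(t),\qquad \varphi(t)=\int K_p(s)\cos(ts)\,ds .$$

We use the Hilbert space setting of Breiman and Friedman (1985). Let $\Omega$ be the disjoint union of $d$ copies of $[0,1]$, with points $u=(j,x)$, and put $f(u)=f_j(x)$. Functions $g=(g_1,\dots,g_d)$ on $\Omega$ form a Hilbert space $H$ under $\langle g,g'\rangle=\sum_jE\{g_j(X_j)g_j'(X_j)\}$. Write $g^+(X)=\sum_jg_j(X_j)$ and define

$$(\mathcal Cg)_j=g_j-Eg_j(X_j),\qquad (Lg)_j(x)=E\{\ell_j(x,X_j)g_j(X_j)\},$$

$$(Qg)_j(x)=\sum_{k\ne j}E\{(\mathcal Cg)_k(X_k)\mid X_j=x\}.$$

The operator $Q$ is self-adjoint, $\|Q\|\le d-1$, $Q\mathcal C=Q$, and

$$\langle g,(I+Q)g\rangle=\operatorname{Var}(g^+)+\sum_j\{Eg_j(X_j)\}^2 . \tag{3}$$

*Absence of concurvity* means that $I+Q$ is injective.

Call a point $(j,x)$ **untied** if

$$\max_{k\ne j}\ \sup_y\ P(|X_j-x|\le r,\ |X_k-y|\le r)=o(r),\qquad r\downarrow0. \tag{4}$$

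This probability is $O(r)$ for every design, and $O(r^2)$ under bounded bivariate densities.

A sequence of operators is **stable** if, for large $n$, they are invertible with uniformly bounded inverses. For random operators this is required with probability tending to one. Our assumption (A.6) is that $I+LQ$ is stable.

**PROPOSITION 1.** *Assume (A.3)–(A.5).*

*(a) $M$ is stable if and only if $I+LQ$ is stable. In that case $I+Q$ has a bounded inverse.*

*(b) In the absence of concurvity, either of the following implies that $I+LQ$ is stable:*

*(i) the $2d$ end points of $\Omega$ are untied, and $1+\lambda\varphi(t)>0$ for all real $t$ and all $\lambda$ in the essential spectrum of $Q$;*

*(ii) the essential norm of $Q$ is less than $1/\limsup_n\|L\|$.*

Condition (i) always holds when $Q$ is compact, and so when the bivariate densities are square integrable. Indeed, normalized indicators of shrinking intervals tend weakly to zero, so compactness gives (4) at every point.

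Condition (i) also covers non-compact $Q$. Suppose the end points are untied. For $d=2$ and $p\le1$ it is then enough that the maximal correlation of $X_1$ and $X_2$ is below one. For any $d$, if $0\le\varphi\le1$ (for example, $p\le1$ and the triangular kernel), it is enough that $I+Q$ has a bounded inverse.

## 3. CENTRAL LIMIT THEOREMS

Let $m=(m_1,\dots,m_d)$ and define the deterministic function

$$b=(I+\mathcal CLQ)^{-1}\mathcal C(Lm-m).$$

For $u=(j,x)$, let $\kappa_u\in H$ equal $h_j^{1/2}\ell_j(x,\cdot)$ on the $j$th copy and zero elsewhere. Put

$$Z_n(u)=(nh_j)^{1/2}\{\hat m_j(x)-m_j(x)-b_j(x)\},$$

$$w_u=(I+L^*Q)^{-1}\kappa_u,\qquad \Sigma_n(u,u')=E\{v(X)\,w_u^+(X)\,w_{u'}^+(X)\}.$$

**THEOREM 1.** *Assume (A.1)–(A.6). With probability tending to one, (1) has a unique solution. The following hold for deterministic points of $\Omega$, which may depend on $n$.*

*(a) We have*

$$Z_n(u)=n^{-1/2}\sum_iw_u^+(\mathbf X_i)\varepsilon_i+o_P(1).$$

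*The function $\Sigma_n$ is uniformly bounded. For fixed $q$, the vector $(Z_n(u_1),\dots,Z_n(u_q))$ converges in law to $N(0,\Sigma)$ along every subsequence on which the matrix $\{\Sigma_n(u_a,u_{a'})\}$ converges to $\Sigma$.*

*(b) The conditional covariance of $Z_n(u)$ and $Z_n(u')$, given the predictors, is $\Sigma_n(u,u')+o_P(1)$. If $v$ is bounded away from zero then so is $\Sigma_n(u,u)$, and $Z_n(u)/\Sigma_n(u,u)^{1/2}\to N(0,1)$ in law.*

*(c) $\|b\|=O(h^{p+1})$. Also $b_j(x)=O(h^{p+1})$ at any fixed $x$ near which the conditional laws of the other predictors given $X_j$ have densities bounded in $L^2[0,1]$.*

For an interior point $u=(j,x)$, let $\sigma^2(u)=E\{v(X)\mid X_j=x\}$, and define the *local process* $Z_n(u;s)=Z_n((j,x+h_js))$, $s\in\mathbb R$. Let $Z_u$ be the centred Gaussian process with covariance

$$\frac{\sigma^2(u)}{f(u)}\int K_p(t-s)K_p(t-s')\,dt ,$$

which is the limit for a single-predictor smoother. Convergence of processes refers to finite-dimensional distributions. *Length* means one-dimensional Hausdorff measure.

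**THEOREM 2.** *Assume (A.1)–(A.6).*

*(a) Let $u_1,\dots,u_q$ be distinct, interior, untied Lebesgue points of $\sigma^2$. The processes $Z_n(u_a;\cdot)$ converge jointly to independent processes $Z_{u_a}$. In particular,*

$$(Z_n(u_1),\dots,Z_n(u_q))\xrightarrow[D]{}N\Big(0,\ \operatorname*{diag}_{a}\Big\{\Big(\int K_p^2\Big)\sigma^2(u_a)/f(u_a)\Big\}\Big). \tag{5}$$

*(b) Suppose $v$ is a positive constant and $\liminf h(n+1)/h(n)>0$. If $u$ is interior and $Z_n(u;\cdot)$ converges to $Z_u$, then $u$ is untied.*

*(c) Almost every point of $\Omega$ is untied if and only if, for all $j\ne k$, the law of $(X_j,X_k)$ vanishes on every Borel set of finite length.*

We now allow such sets to have positive probability, under the following condition.

**(R)** For each $j\neq k$ there is a countable union of $C^1$ curves outside which the law of $(X_j,X_k)$ vanishes on sets of finite length.

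By Sard's lemma, the parts of the curves on which a coordinate has zero derivative project to null sets, and so have probability zero. The curves can therefore be taken to be the graphs of a countable family $\mathcal T$, closed under inversion, of $C^1$ diffeomorphisms between open intervals in different copies of $(0,1)$.

For $u=(j,x)$ and $u'=(k,y)$ with $u'=Tu$ for some $T\in\mathcal T$, put

$$\rho(u,u')=P(X_k=y\mid X_j=x),\qquad v(u,u')=E\{v(X)\mid X_j=x,X_k=y\},$$

using fixed versions. Otherwise put $\rho(u,u')=v(u,u')=0$.

Given $u_1,\dots,u_q$, let $V$ be the countable set of points reached from them by finite compositions of maps in $\mathcal T$, including the $u_a$ themselves. Choose nonzero numbers $\tau_u$, $u\in V$, with $\tau_{Tu}=T'(u)\tau_u$, and put $\beta_u=c_j/|\tau_u|$ for $u=(j,x)$. Define operators on $\ell^2(V)$ by

$$A_{uu'}=\{\rho(u,u')\rho(u',u)\}^{1/2},\qquad B_{uu'}=\sigma^2(u)1_{\{u=u'\}}+v(u,u')A_{uu'},\qquad \Phi(t)=\operatorname*{diag}_{u}\varphi(\beta_ut).$$

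**THEOREM 3.** *Assume (A.1)–(A.6) and (R). There is a null set in $\Omega$ such that, for all $u_1,\dots,u_q$ outside it, the $\tau_u$ exist, $I+\Phi(t)A$ is invertible for almost every $t$, and $(Z_n(u_1),\dots,Z_n(u_q))$ converges in law to the centred normal distribution with covariances*

$$\Sigma(u,u')=\Big\{\frac{\beta_u\beta_{u'}}{f(u)f(u')}\Big\}^{1/2}\frac1{2\pi}\int\Big[\Phi(I+A\Phi)^{-1}B(I+\Phi A)^{-1}\Phi\Big]_{uu'}(t)\,dt . \tag{6}$$

*Remark 1.* Under bounded bivariate densities every point is untied, (A.6) reduces to absence of concurvity, and $b_j(x)=O(h^{p+1})$. Then (5), with $u_j=(j,x_j)$, is the conclusion of Wand (1999, Theorem 1). Theorem 2 shows that densities are not needed. Given (A.6), the limit (5) holds almost everywhere for every absolutely continuous design, and for every singular design whose bivariate laws avoid sets of finite length. For general designs, however, we bound $b$ only in $L^2$.

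*Remark 2.* Let $d=2$, $p\le1$, $h_1=h_2$, $v\equiv\sigma^2$ and $I_0=[1/4,3/4]$. Take $X_1$ uniform. With probability $1-\rho$, let $X_2$ be an independent uniform variable. With probability $\rho<1$, let $X_2=X_1$ if $X_1\in I_0$, and otherwise draw $X_2$ uniformly from $[0,1]\setminus I_0$. Proposition 1(b)(i) applies.

For almost every $x\in I_0$, formula (6) gives $Z_n((1,x))$ and $Z_n((2,x))$ the limiting variance $\sigma^2(V_++V_-)/2$ and covariance $\sigma^2(V_+-V_-)/2$, where

$$V_\pm=\frac{1\pm\rho}{2\pi}\int\frac{\varphi(t)^2}{\{1\pm\rho\varphi(t)\}^2}\,dt .$$

As $\rho\uparrow1$, $V_+$ stays bounded because $\inf\varphi>-1$. In contrast, $V_-\ge c(1-\rho)^{-1/2}$ because $1-\varphi(t)=O(t^2)$. So the variance can exceed the single-predictor value by any factor, and the correlation can be arbitrarily close to $-1$. Standard errors computed one predictor at a time are then invalid. By Theorem 1(b), the exact conditional variance remains a valid standardization.

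*Remark 3.* Some condition like (R) is needed for a limit to exist. Split the binary digits of $x$ into consecutive blocks of lengths $2,4,6,\dots$, and let $T_0$ reverse each block. Take $X_1$ uniform. Let $X_2=T_0(X_1)$ with probability $\rho>0$, and let it be an independent uniform variable otherwise. Since $\|Q\|=\rho$, Proposition 1(b)(ii) applies for small $\rho$.

The $l$th block ends at digit $l(l+1)$, and $T_0$ permutes the dyadic intervals of length $2^{-l(l+1)}$. Hence no point is untied. But a dyadic square of side $r=2^{-l^2}$ has probability at most $2^{-l}r+r^2$. Under the hypotheses of Theorem 2(b), there is a subsequence on which $h$ is comparable with these values of $r$. Along it, the proof of Theorem 2(a) gives the limit $Z_u$. By Theorem 2(b), $Z_u$ is not the limit of the whole sequence. So the local process has no limit at any interior point.

## APPENDIX

**Assumptions.**

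(A.1) For some $\delta>0$, $E(|\varepsilon|^{2+\delta}\mid X)$ is bounded.

(A.2) Each $m_j$ has $p+1$ continuous derivatives on $[0,1]$.

(A.3) Each $f_j$ is continuous and positive on $[0,1]$.

(A.4) $K$ is a continuous symmetric probability density vanishing outside $[-1,1]$.

(A.5) $h\to0$, $nh/\log n\to\infty$ and $h_j/h\to c_j\in(0,\infty)$.

(A.6) $I+LQ$ is stable.

Compared with Wand (1999), we make the moment bound uniform in $X$, take the supports to be intervals, specify that $K$ is a symmetric density, and include a logarithm in (A.5). The logarithm also appears in Opsomer and Ruppert (1997). It prevents isolated observations, at which the local fit is undefined for $p\ge1$.

**Preliminaries.** Below, $n$ is large and $C,c$ denote positive constants. Stability is preserved by taking adjoints and by perturbations of vanishing norm. For uniformly bounded $F_1,F_2$, the sequences $I+F_1F_2$ and $I+F_2F_1$ are stable together, because

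$$(I+F_1F_2)^{-1}=I-F_1(I+F_2F_1)^{-1}F_2 . \tag{7}$$

Thus (A.6) makes $I+QL$, $I+L^*Q$ and $I+\mathcal CLQ$ stable.

By (A.3) and (A.4), the eigenvalues of $N_j(x)$ are bounded away from zero and infinity, uniformly on $[0,1]$. With the uniform continuity of $K$ and $f_j$, this gives three properties.

(P1) $|\ell_j|\le C/h$, $\ell_j(x,z)=0$ for $|z-x|>h_j$, and $L$ reproduces polynomials of degree $p$.

(P2) $h\ell_j$ changes by $o(1)$, uniformly, when its arguments move by $o(h)$.

(P3) $\ell_j(x,z)=\{h_jf_j(x)\}^{-1}K_p\{(z-x)/h_j\}+o(1/h)$, uniformly for $x\in[h_j,1-h_j]$.

By Schur's test, a kernel bounded by $\eta/h$ and vanishing for $|z-x|>Ch$ defines an operator of norm $O(\eta)$. The same holds for the empirical measure when every interval of length $h$ contains $O(nh)$ observations. In particular $L$ is bounded. Testing on continuous functions shows that $L\to I$ and $L^*\to I$ strongly. By the Cauchy–Schwarz inequality, $\sup|L^*g|\le Ch^{-1/2}\|g\|$.

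Give $\mathbb R^{nd}$ the inner product $\langle a,a'\rangle_n=n^{-1}\sum_{j,i}a_{ji}a'_{ji}$, and write $[g]=(g_j(X_{ji}))$. Let $S=\operatorname{diag}(S_j)$, and let $G$ centre each of the $d$ blocks of a vector. Let $J$ have zero diagonal blocks and off-diagonal blocks $I-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}$. Since $S_j\mathbf 1=\mathbf 1$,

$$M=I+GSJ,\qquad JG=J .$$

Cut each copy of $[0,1]$ into equal cells of length $\Delta$, where $\Delta=o(h)$ and $n\Delta/\log n\to\infty$. Let $\Pi$ be the orthogonal projection of $H$ onto step functions, and put $Dg=[\Pi g]$. The use of matrix concentration to transfer the geometry of $H$ to the sample follows Wahl (2014).

**LEMMA 1.** *Under (A.3)–(A.5), $\|L-\Pi L\Pi\|\to0$, and the following tend to zero in probability:*

$$\|D^*D-\Pi\|,\quad\|D^*JD-\Pi Q\Pi\|,\quad\sup_x\|\hat N_j(x)-N_j(x)\|,\quad h\sup|\hat\ell_j-\ell_j|,\quad\|S-DLD^*\|.$$

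*Proof.* The kernel $\bar\ell_j$ of $\Pi L\Pi$ is a cell average of $\ell_j$. So $h\sup|\bar\ell_j-\ell_j|\to0$ by (P2), and Schur's test gives the first claim.

Let $\phi(X)$ be the vector with entries $1_{\{X_j\in I'\}}/P(X_j\in I')^{1/2}$, over all $j$ and all cells $I'$. Then $|\phi|^2\le C/\Delta$ and $\|E\phi\phi^{\mathsf T}\|\le d$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centred symmetric matrices $F_i$ of order $\nu$, with $\|F_i\|\le a$, satisfy

$$P\Big(\Big\|\sum F_i\Big\|\ge t\Big)\le2\nu\exp\Big\{-\frac{t^2/2}{\|\sum EF_i^2\|+at/3}\Big\}.$$

Take $F_i=n^{-1}\{\phi(\mathbf X_i)\phi(\mathbf X_i)^{\mathsf T}-E\phi\phi^{\mathsf T}\}$. For fixed $t>0$ the bound is at most $Cn\exp(-cn\Delta)\to0$. Also, the sample mean of $\phi$ has mean squared error at most $C/(n\Delta)\to0$. The diagonal blocks of the second moment matrix give the claim for $D^*D$. The off-diagonal blocks, together with the means, give the claim for $D^*JD$.

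In particular, the cell frequencies are uniformly $1+o_P(1)$ times the cell probabilities. Approximating the uniformly continuous function $KUU^{\mathsf T}$ by a constant on each cell gives the claim for $\hat N_j$, and hence for $\hat\ell_j$. Finally, the $j$th block of $DLD^*$ has entries $n^{-1}\bar\ell_j(X_{ji},X_{jl})$, so the last claim follows from Schur's test. ∎

For a measure $\nu$ on $[0,1]^2$, write $\nu(x,y;r)$ for the mass of the square with centre $(x,y)$ and half-side $r$. Call $x$ *untied for $\nu$* if $\sup_y\nu(x,y;r)=o(r)$.

**LEMMA 2.** *Assume (A.3)–(A.5), and let $\nu$ be bounded above by the law of $(X_j,X_k)$, $j\ne k$.*

*(a) If $x$ is untied for $\nu$, then $y\mapsto\int g(x')\ell_k(y',y)\,\nu(dx',dy')$ tends to zero in $L^2$, uniformly over $g$ bounded by $Ch^{-1/2}$ and supported within $Ch$ of $x$. Consequently $\|L^*Qg\|\to0$ uniformly over such $g$ on the $j$th copy, if $(j,x)$ is untied.*

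*(b) Almost every $x$ is untied for $\nu$ if and only if $\nu$ vanishes on Borel sets of finite length.*

*Proof.* (a) The function is bounded by $Ch^{-3/2}\nu(x,y;Ch)$. We have $\sup_y\nu(x,y;Ch)=o(h)$ and, by Fubini's theorem, $\int\nu(x,y;Ch)\,dy=O(h^2)$. So its squared norm is $o(1)$. The centring in $Q$ contributes a term of norm $O(h^{1/2})$.

(b) Let $\Theta(z)=\limsup_{r\downarrow0}\nu\{z':|z'-z|\le r\}/(2r)$, and let $\mathcal H^1$ denote length. Mattila (1995, Theorem 6.9) states the following for $0<\lambda<\infty$. If $\Theta\le\lambda$ on a set $\mathcal A$, then $\nu(\mathcal A)\le2\lambda\mathcal H^1(\mathcal A)$. If $\Theta\ge\lambda$ on $\mathcal A$, then $\nu(\mathcal A)\ge\lambda\mathcal H^1(\mathcal A)$. It follows that $\nu$ vanishes on sets of finite length if and only if $\Theta=0$ $\nu$-almost everywhere.

If almost every $x$ is untied, then $\Theta=0$ $\nu$-almost everywhere, since the first marginal of $\nu$ is absolutely continuous.

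Conversely, suppose $\Theta=0$ $\nu$-almost everywhere. By Egorov's theorem there are sets $\mathcal A_l$, with $\nu(\mathcal A_l^c)\le2^{-l}$, on which the ratio defining $\Theta$ tends to zero uniformly. Let $q_l$ be the density of the first marginal of $\nu$ restricted to $\mathcal A_l^c$. Then $q_l\to0$ almost everywhere. A square of half-side $r$ that meets $\mathcal A_l$ lies in a disc of radius $3r$ centred in $\mathcal A_l$, so its mass is uniformly $o(r)$. A square centred at $(x,y)$ that misses $\mathcal A_l$ has mass at most $\int_{x-r}^{x+r}q_l$. Lebesgue's differentiation theorem now gives

$$\limsup_{r\downarrow 0}\ r^{-1}\sup_y\nu(x,y;r)\le2\inf_lq_l(x)=0$$

for almost every $x$. ∎

**Proof of Proposition 1.** (a) By (7) and Lemma 1, each sequence in the following list is stable if and only if the next one is:

$$M,\quad I+JS,\quad I+JDLD^*,\quad I+LD^*JD,\quad I+L\Pi Q\Pi,\quad I+\Pi L\Pi Q,\quad I+LQ .$$

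Under stability $\|g\|\le C\|(I+LQ)g\|$, and the right side tends to $C\|(I+Q)g\|$. Since $I+Q$ is self-adjoint and nonnegative by (3), we obtain $I+Q\ge cI$.

(b) We combine a compactness argument in the manner of Anselone (1971) with the loop transformation of Zames (1966). As $L$ is compact, the Fredholm alternative shows that it suffices to bound $I+LQ$ from below. Suppose instead that $(I+LQ)g_n\to0$ along a subsequence, with $\|g_n\|=1$. Since $L^*\to I$ strongly, every weak limit $g$ of $g_n$ satisfies $(I+Q)g=0$. Hence $g_n\to0$ weakly.

Let $[\lambda_-,\lambda_+]$ be the convex hull of the essential spectrum of $Q$. Truncating the spectrum gives a self-adjoint $Q'$ with spectrum in this interval and with $Q-Q'$ compact. So $(Q-Q')g_n\to0$. In case (ii), $\limsup\|LQ'\|<1$, which is a contradiction.

In case (i), let $L^0$ have kernel $h_j^{-1}K_p\{(z-x)/h_j\}\{f_j(x)f_j(z)\}^{-1/2}$ on the $j$th copy. It is unitarily equivalent to a compression of convolution by the rescaled $K_p$. So it is self-adjoint, with spectrum in $[\inf\varphi,\sup\varphi]$. By (P3), $L=L^0+L^\partial+o(1)$ in norm, where the kernel of $L^\partial$ is that of $L-L^0$ restricted to $x$ within $h_j$ of an end point.

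Lemma 2(a) gives $\|L^*Q\,L^\partial(x,\cdot)\|=o(h^{-1/2})$ uniformly over these $x$, which form a set of measure $O(h)$. Thus $\|L^\partial QL\|\to0$. Since $g_n=-LQg_n+o(1)$, we get $L^\partial Qg_n\to0$, and therefore $(I+L^0Q')g_n\to0$.

By hypothesis there are $a_\pm>0$ with $-a_-\le\varphi\le a_+$ and $[\lambda_-,\lambda_+]\subset(-1/a_+,1/a_-)$. Let $c_0$ and $r_0$ be the centre and radius of the last interval. Then $\|Q'-c_0I\|<r_0$. For $z\in[-a_-,a_+]$ we have $1+c_0z>0$ and $1+c_0z\ge r_0|z|$. So in

$$I+L^0Q'=(I+c_0L^0)\{I+(I+c_0L^0)^{-1}L^0(Q'-c_0I)\}$$

the first factor is stable, and the second is stable by a Neumann series. This is again a contradiction. ∎

**Proof of Theorem 1.** Existence follows from Proposition 1(a). We work on events, of probability tending to one, on which $\hat N_j^{-1}$, $S$, $D$, $M^{-1}$ and $(I+JS)^{-1}$ are uniformly bounded.

*Step 1: the weights.* Let $\mathbf 1_j$ be the indicator of the $j$th block, and put

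$$\hat\kappa_u=h_j^{1/2}\{[\hat\ell_j(x,\cdot)]-S^{\mathsf T}\mathbf 1_j\},$$

where the first term is placed in block $j$. Let $\mathbf Y$ consist of $d$ copies of the response vector. By (2) and (7),

$$h_j^{1/2}\hat m_j(x)=\langle\hat\kappa_u,\mathbf Y-JM^{-1}GS\mathbf Y\rangle_n=\langle\hat w_u,\mathbf Y\rangle_n,\qquad \hat w_u=(I+S^{\mathsf T}J)^{-1}\hat\kappa_u .$$

We have $c\le\|\kappa_u\|\le C$, the lower bound coming from $L1=1$ and the Cauchy–Schwarz inequality. Hence $c\le\|w_u\|\le C$. The identity $w_u=\kappa_u-L^*Qw_u$, with (P1), (P2) and Lemma 1, gives

$$\sup|w_u|\le Ch^{-1/2},\qquad\|w_u-\Pi w_u\|\to0,\qquad Ew_{u,k}(X_k)=O(h^{1/2}). \tag{8}$$

The last relation holds because $L$ preserves constants and $Q$ annihilates them.

By Lemma 1, with errors that are $o_P(1)$ in $\|\cdot\|_n$,

$$(I+S^{\mathsf T}J)Dw_u\approx D(w_u+L^*\Pi Q\Pi w_u)\approx D(w_u+L^*Qw_u)=D\kappa_u\approx\hat\kappa_u .$$

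So $\|\hat w_u-Dw_u\|_n=o_P(1)$. Since $E\|Dw_u-[w_u]\|_n^2=\|\Pi w_u-w_u\|^2\to0$,

$$\|\hat w_u-[w_u]\|_n=o_P(1). \tag{9}$$

Let $\tilde m_j$ be the estimator computed from the responses $Y_i-\varepsilon_i$. Conditioning on the predictors and using (9) and the boundedness of $v$,

$$(nh_j)^{1/2}\{\hat m_j(x)-\tilde m_j(x)\}=n^{-1/2}\sum_iw_u^+(\mathbf X_i)\varepsilon_i+o_P(1). \tag{10}$$

*Step 2: the size of $b$.* Taylor's theorem and (P1) give $\sup|Lm-m|=O(h^{p+1})$, so $\|b\|=O(h^{p+1})$. Moreover,

$$b=\mathcal C(Lm-m)-\mathcal CLQb. \tag{11}$$

Under the condition in (c), $|(Qb)_j|\le C\|b\|$ near $x$. Then (11) gives $b_j(x)=O(h^{p+1})$, which proves (c).

*Step 3: the centring.* Put $z_j=m_j(X_j)-\sum_{k\ne j}b_k(X_k)$, with sample values $z_{ji}$. Let $g=L(m-Qb)$, so that $g_j(x)=E\{\ell_j(x,X_j)z_j\}$. By (11), $\mathcal Cg=m+b$. Define

$$\eta_j(x)=\frac1n\sum_i\hat\ell_j(x,X_{ji})z_{ji}-g_j(x),\qquad 
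\epsilon_j=\tilde m_j-(m_j+b_j)+\frac1n\sum_i(m_j+b_j)(X_{ji}).$$

Substitution in (1) and (2) gives $M[\epsilon]=G[\eta]$ and

$$h_j^{1/2}\epsilon_j(x)=h_j^{1/2}\Big\{\eta_j(x)-\frac1n\sum_i\eta_j(X_{ji})\Big\}-\langle\hat\kappa_u,J[\epsilon]\rangle_n .$$

The sample mean of $m_j+b_j$ is $O_P(n^{-1/2})$. Therefore

$$(nh_j)^{1/2}|\tilde m_j(x)-m_j(x)-b_j(x)|\le C(nh)^{1/2}|\eta_j(x)|+Cn^{1/2}\|[\eta]\|_n+o_P(1). \tag{12}$$

Let $\gamma(x)$ minimize $E[W_j(x,X_j)\{z_j-U_j(x,X_j)^{\mathsf T}\gamma\}^2]$. Its first entry is $g_j(x)$, and

$$\eta_j(x)=e_1^{\mathsf T}\hat N_j(x)^{-1}\frac1n\sum_i\zeta_i(x),\qquad
\zeta_i(x)=(W_jU_j)(x,X_{ji})\{z_{ji}-U_j(x,X_{ji})^{\mathsf T}\gamma(x)\}.$$

The $\zeta_i(x)$ are independent with mean zero. Comparing $\gamma(x)$ with the scaled Taylor coefficients of $m_j$,

$$E|\zeta_i(x)|^2\le Ch^{-2}E\Big[1_{\{|X_j-x|\le h_j\}}\Big\{h^{2p+2}+\sum_kb_k(X_k)^2\Big\}\Big].$$

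This is at most $Ch^{2p}$, and its integral over $x$ is at most $Ch^{2p+1}$. Hence $\eta_j(x)=O_P(h^pn^{-1/2})$.

At $x=X_{ji}$, condition on $\mathbf X_i$. The terms with index other than $i$ contribute at most $Ch^{2p+1}/n$ to the mean square of the average of the $\zeta$'s. The term with index $i$ contributes at most

$$C(nh)^{-2}E\{z_j-g_j(X_j)\}^2\le Ch^{2p}/n^2=o(h^{2p+1}/n).$$

So $\|[\eta]\|_n^2=O_P(h^{2p+1}/n)$, and the right side of (12) is $o_P(1)$. With (10), this proves the expansion in (a).

*Step 4: the limit.* $\Sigma_n$ is bounded because $v$ and $\|w_u\|$ are. By (8) and (A.1),

$$nE|n^{-1/2}w_u^+\varepsilon|^{2+\delta}\le C(nh)^{-\delta/2}\to0 .$$

Liapounov's theorem and the Cramér–Wold device complete (a).

By (9), the conditional covariance is $n^{-1}\sum_i(vw_u^+w_{u'}^+)(\mathbf X_i)+o_P(1)$. By (8), this average has variance $O\{1/(nh)\}$. Finally, (3), (8) and $I+Q\ge cI$ give $E(w_u^+)^2\ge c\|w_u\|^2-O(h)$. This proves (b). ∎

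**Proof of Theorem 2.** (a) Let $u'=(j,x+h_js)$, where $(j,x)$ is untied. By Lemma 2(a),

$$w_{u'}-\kappa_{u'}=-(I+L^*Q)^{-1}L^*Q\kappa_{u'}\to0\quad\text{in }H.$$

So $w$ may be replaced by $\kappa$ in $\Sigma_n$. For two points near the same $u_a$, (P3) and the Lebesgue point property give the covariance of $Z_{u_a}$. For points near distinct $u_a$ in the same copy, the supports are eventually disjoint. For points in different copies, the covariance is at most $C/h$ times the probability of a square of half-side $Ch$, and tends to zero by (4). Now apply Theorem 1(a).

(b) The argument is of Cramér–Rao type. Suppose $u=(j,x)$ is not untied. Then there are $k\neq j$, $\theta>0$, $r_l\downarrow0$ and $y_l\in[0,1]$ such that

$$P(|X_j-x|\le r_l,\ |X_k-y_l|\le r_l)\ge\theta r_l .$$

Fix $R\ge1$ and put $r=Rh_j$. By the condition on $h$, there is a subsequence of $n$, indexed by $l$, on which $r_l\le r\le Cr_l$. We work along it. Constants below do not depend on $R$.

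Let $\psi(t)=\min\{1,(2-|t|)_+\}$. Let $g=r^{-1/2}\psi\{(\cdot-x)/r\}$ on copy $j$ and $g'=r^{-1/2}\psi\{(\cdot-y_l)/r\}$ on copy $k$, each being zero elsewhere. Then

$$\|g\|^2\to\gamma:=f_j(x)\int\psi^2,\qquad\|g'\|\le C,\qquad\liminf\langle g',Qg\rangle\ge c .$$

Since $L$ reproduces constants and $\psi$ is Lipschitz, $\|Lg-g\|+\|Lg'-g'\|\le C/R$.

Define

$$w=(I+L^*Q)^{-1}L^*g=R^{-1/2}\int\psi(s/R)\,f_j(x+h_js)\,w_{(j,x+h_js)}\,ds .$$

By Theorem 1(a), the assumed convergence forces $\Sigma_n$, at points $x+h_js$ and $x+h_js'$, to converge to the covariance of $Z_u$. As $v$ is constant, bounded convergence gives

$$E(w^+)^2\to f_j(x)R^{-1}\int\{K_p*\psi(\cdot/R)\}^2\le\gamma+C/R .$$

The components of $w$ have means $O(r^{1/2})$. So by (3), $\limsup\langle w,(I+Q)w\rangle\le\gamma+C/R$.

On the other hand, $(I+Q)w=L^*g+(I-L^*)Qw$ and $\|w\|\le C$. For $t\in(0,1]$, the function $g_t=g-tg'$ therefore satisfies

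$$\langle g_t,(I+Q)w\rangle=\|g\|^2+O(1/R),$$

$$\langle g_t,(I+Q)g_t\rangle=\|g\|^2-2t\langle g',Qg\rangle+t^2\|g'\|^2 .$$

For a small fixed $t$, the second quantity is eventually at most $\gamma-c'$, where $c'\in(0,\gamma)$ does not depend on $R$. The Cauchy–Schwarz inequality for the form $\langle\cdot,(I+Q)\cdot\rangle$ gives, for large $R$,

$$(\gamma-C/R)^2\le(\gamma-c')(\gamma+C/R).$$

Letting $R\to\infty$ yields a contradiction.

(c) Apply Lemma 2(b) to each ordered pair of predictors. ∎

**Proof of Theorem 3.** *Step 1: the null set.* Let $\mu$ be the symmetric measure on $\Omega\times\Omega$ obtained by summing the laws of $((j,X_j),(k,X_k))$ over $j\ne k$. Let $\mathcal G$ be the union of the graphs of the maps in $\mathcal T$, and let $\nu$ be the restriction of $\mu$ to the complement of $\mathcal G$.

Relative to $f(z)\,dz$, the first marginal of $\mu$ restricted to the graph of $T$ has density $\rho(z,Tz)$. For finite $\mathcal F\subset\mathcal T$, let $\mu_{\mathcal F}$ be $\mu$ restricted to the part of $\mathcal G$ off the graphs of $\mathcal F$. Its first marginal has density

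$$q_{\mathcal F}(z)=\sum_{z'\notin\{Tz:\,T\in\mathcal F\}}\rho(z,z').$$

Almost every interior $u$ has the following properties, for all finite $\mathcal F$ and all $T\in\mathcal T$ defined at $u$.

1. $u$ is untied for each bivariate piece of $\nu$.
2. $u$ is a Lebesgue point of $\sigma^2$, $q_{\mathcal F}$, $\rho(\cdot,T\cdot)$ and $(\rho v)(\cdot,T\cdot)$.
3. $f(u)\rho(u,Tu)=f(Tu)\rho(Tu,u)|T'(u)|$.
4. Every finite composition of maps in $\mathcal T$ that fixes $u$ has derivative one there.

Property 1 follows from (R) and Lemma 2(b), and property 2 from Lebesgue's theorem. Property 3 follows from the symmetry of $\mu$ and a change of variable. For property 4, a fixed point at which the derivative differs from one is an isolated fixed point, so there are only countably many.

Enlarge the exceptional set by its images under all compositions. It remains null. For $u_1,\dots,u_q$ outside it, every point of $V$ has properties 1–4. Property 4 allows $\tau$ to be defined by the chain rule from one point in each orbit.

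Since $2A_{uu'}|aa'|\le\rho(u,u')a^2+\rho(u',u)a'^2$ and $\sum_{u'}\rho(u,u')\le d-1$, the operators $A$ and $B$ are bounded.

*Step 2: rescaling.* Let $\mathcal K=\bigoplus_{u\in V}L^2(\mathbb R)$. The operators $A$ and $B$ act on the index $u$. Let $\Phi$ convolve the $u$th component with $\beta_u^{-1}K_p(\cdot/\beta_u)$. Define $\Lambda_n:\mathcal K\to H$ by

$$(\Lambda_n\xi)(z)=\{h|\tau_u|f(z)\}^{-1/2}\,\xi_u\Big(\frac{z-u}{h\tau_u}\Big),\qquad u\in V_n,\quad|z-u|\le R_nh|\tau_u|,$$

and zero elsewhere. Here the finite sets $V_n\uparrow V$ and the numbers $R_n\to\infty$ grow so slowly that these intervals are disjoint and interior. Then $\|\Lambda_n\|\le1$ and $\|\Lambda_n\xi\|\to\|\xi\|$. We claim that, for all $\xi,\xi'\in\mathcal K$,

$$\|L^*Q\Lambda_n\xi-\Lambda_n\Phi A\xi\|\to0, \tag{13}$$

$$E\{v\,(\Lambda_n\xi)^+(\Lambda_n\xi')^+\}\to\langle\xi,B\xi'\rangle. \tag{14}$$

All operators involved are uniformly bounded. So we may assume that $\xi$ and $\xi'$ each have one nonzero component, at $u$ and $u'$ respectively, which is continuous with compact support. For such elements, (P3) and a change of variable give

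$$\|L^*\Lambda_n\xi-\Lambda_n\Phi\xi\|\to0. \tag{15}$$

Put $g=\Lambda_n\xi$. Up to a centring term of norm $O(h^{1/2})$, $Qg$ is the density, relative to $f(z')\,dz'$, of $\int g(z)\mu(dz,dz')$. Choose a finite $\mathcal F$ whose maps are defined at $u$ and take distinct values there. Over the support of $g$, the measure $\mu$ is eventually the sum of $\nu$, $\mu_{\mathcal F}$ and its restrictions to the graphs of the maps in $\mathcal F$. We treat these in turn.

* The contribution of $\nu$ to $L^*Qg$ tends to zero, by property 1 and Lemma 2(a).
* By the Cauchy–Schwarz inequality, the contribution of $\mu_{\mathcal F}$ to $Qg$ has squared norm at most $(d-1)\int g^2q_{\mathcal F}f$. This tends to $(d-1)q_{\mathcal F}(u)\|\xi\|^2$.
* The contribution of $T\in\mathcal F$ to $Qg$ is $z'\mapsto\rho(z',T^{-1}z')\,g(T^{-1}z')$. At $z'=Tu+h\tau_{Tu}s$ we have $T^{-1}z'=u+h\tau_us+o(h)$. By property 2 at $Tu$, this function differs by $o(1)$ in $H$ from $\Lambda_n$ applied to $\xi_u$ placed at index $Tu$, multiplied by
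$$\rho(Tu,u)\{|T'(u)|f(Tu)/f(u)\}^{1/2}=A_{Tu,u}.$$
The equality is property 3.

The components of $A\xi$ not of the form $Tu$, $T\in\mathcal F$, have squared norm at most $q_{\mathcal F}(u)\|\xi\|^2$. Apply (15), and then enlarge $\mathcal F$ so that $q_{\mathcal F}(u)\to0$. This proves (13).

For (14), put $g'=\Lambda_n\xi'$. If $u$ and $u'$ are in the same copy, the left side is $\int\sigma^2gg'f$, which tends to $\sigma^2(u)1_{\{u=u'\}}\int\xi_u\xi'_{u'}$.

Otherwise the left side is the integral of $g(z)g'(z')$ against $\mu$ weighted by the conditional mean of $v(X)$, and we split $\mu$ as before. The part from $\nu$ tends to zero by property 1. The part from $\mu_{\mathcal F}$ is at most $Cq_{\mathcal F}(u)^{1/2}+o(1)$. The graph of $T$ eventually contributes nothing unless $Tu=u'$. In that case, by properties 2 and 3, it contributes

$$\int(\rho v)(z,Tz)\,g(z)g'(Tz)f(z)\,dz\to v(u,u')A_{uu'}\int\xi_u\xi'_{u'} .$$

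Enlarging $\mathcal F$ proves (14).

*Step 3: inversion.* By (13),

$$(I+L^*Q)\Lambda_n\xi-\Lambda_n(I+\Phi A)\xi\to0 .$$

Stability therefore gives $\|(I+\Phi A)\xi\|\ge c\|\xi\|$. The adjoint $I+A\Phi$ is injective: if it annihilates $\xi$, then $I+\Phi A$ annihilates $\Phi\xi$, so $\Phi\xi=0$ and $\xi=-A\Phi\xi=0$. Hence $I+\Phi A$ is invertible.

Let $\chi^u\in\mathcal K$ have the single nonzero component $\{f(u)\beta_u\}^{-1/2}K_p(\cdot/\beta_u)$, at index $u$. By (P3), $\|\kappa_u-\Lambda_n\chi^u\|\to0$. Using stability once more, $\|w_u-\Lambda_n(I+\Phi A)^{-1}\chi^u\|\to0$. Then (14) gives

$$\Sigma_n(u,u')\to\big\langle(I+\Phi A)^{-1}\chi^u,\ B(I+\Phi A)^{-1}\chi^{u'}\big\rangle .$$

The Fourier transform turns $I+\Phi A$ into multiplication by $I+\Phi(t)A$. The latter is therefore invertible for almost every $t$, with essentially bounded inverse. The transform of $\chi^u$ is $\{\beta_u/f(u)\}^{1/2}\Phi(t)e_u$. Parseval's identity gives (6), and Theorem 1(a) completes the proof. ∎
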